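# Least square ranking with random sigmoid nodes: A logarithmic worst-case rate and a conflict with misranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** ELMRank learns a ranking function by regularized pairwise least squares over random hidden nodes. We determine its worst-case learning rate on smooth targets, in fixed dimension $d$ and for sigmoid nodes drawn uniformly from a fixed cube. For each $s>1$ we construct one distribution with a $C^s$ regression function on which the best expected excess least square risk from $m$ samples, over all widths and regularization parameters, has exact order $(\log m)^{-2s}$. Selecting among polynomially many parameter values after seeing the data does not help. On the same distribution, suitable parameters give excess misranking risk $O((\log m/m)^{2s/(2s+d)})$, but their least square risk grows faster than every power of $m$. Under mild conditions on the grid, cross validation with the least square score therefore yields only a logarithmic misranking rate, with a probability that the construction can make close to one.

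**Keywords:** Learning theory; Ranking; Extreme learning machine; Lower bound; Cross validation

## 1. Introduction

An extreme learning machine (ELM) draws its hidden nodes at random and fits only the output weights (Huang, Zhu, & Siew, 2006). Chen, Peng, Zhou, Li, and Pan (2014) combined this hypothesis space with the least square ranking loss (Cortes, Mohri, & Rastogi, 2007) and called the resulting algorithm ELMRank. For fixed width and regularization they gave a sample error bound of order $(\log m/m)^{1/2}$. They left the approximation error open, and they treated the least square risk as a close relative of the misranking measures in their experiments.

Two questions follow. Can a complete analysis, with the best parameters, give a polynomial rate for smooth targets? Are the parameters that are best for the least square risk also good for ranking? In the distribution-free setting of Chen et al. (2014), with sigmoid nodes from a fixed uniform law, both answers are negative.

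Logarithmic rates for analytic hypothesis spaces have appeared before. Smale and Zhou (2003) found them for the approximation error of norm balls, and van der Vaart and van Zanten (2011) for regression with a fixed squared exponential prior. These results do not exclude better rates under much weaker regularization. Indeed, Lin and Reimherr (2025) obtain minimax rates for a fixed Gaussian kernel with exponentially small regularization, under an assumption on its eigenfunctions. For ELM regression with truncated output, Liu, Lin, Fang, and Xu (2015) and Lin, Liu, Fang, and Xu (2015) obtain polynomial rates, and the lower bounds of the latter paper are polynomial too. Vaškevičius and Zhivotovskiy (2023) show that constrained least squares can lose a power of the dimension on specially designed features. Rudin and Wang (2018) show that convex surrogates can misrank within a fixed small class. We know of no earlier logarithmic lower bound that holds for every width and every regularization level.

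The contributions are as follows. The dimension $d$ and the smoothness $s>1$ are fixed.

- We construct a distribution $\rho^*$, independent of $m$, on which every parameter choice fails in one of two ways. With high probability, either the excess misranking risk is at least of order $(\log m)^{-2s}$, or the least square risk is at least a positive power of $m$ (Theorem 1).
- The best least square rate on $\rho^*$ is exactly $(\log m)^{-2s}$, and this rate is attainable for every distribution with a $C^s$ regression function. ELMRank nevertheless attains a polynomial misranking rate with other parameters (Theorems 2 and 3).
- Cross validation with the least square score misses this polynomial rate, for any grid of polynomial size that contains one moderately regularized candidate (Theorem 4).

The inputs of $\rho^*$ have atoms. A lower bound of order $(\log m)^{-3s}$ also holds for an input law with a bounded density (Theorem 5).

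The large risk comes from polynomials that are small on the sample and large elsewhere. This source of instability is familiar in numerical analysis (Platte, Trefethen, & Kuijlaars, 2011; Cohen, Davenport, & Leviatan, 2013). We show that ELMRank must reproduce such a polynomial whenever it is flexible enough to rank well.

Section 2 describes the algorithm and the two risks. Section 3 constructs $\rho^*$ and proves the main theorem. Section 4 treats parameter selection, and Section 5 concludes.

## 2. ELM-based ranking

Let $\mathcal X=[-1,1]^d$, let $\rho$ be a distribution on $\mathcal X\times[0,1]$ with input marginal $\rho_X$, and let $f^*(x)=E(y\mid x)$. For independent $(x,y),(x',y')\sim\rho$, define

$$\mathcal E(f)=E\big(y-y'-(f(x)-f(x'))\big)^2,$$

$$\mathcal R(f)=\tfrac12E\big[|y-y'|-(y-y')\operatorname{sgn}(f(x)-f(x'))\big].$$

The first is the least square risk. The second is the misranking risk of Agarwal and Niyogi (2009), in which an inverted pair costs $|y-y'|$ and a tie costs half as much. Put $\Delta=f^*(x)-f^*(x')$ and

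$$\mathcal D(f)=\{(x,x'):\Delta\cdot(f(x)-f(x'))\le0\}.$$

Conditioning on the inputs gives

$$\mathcal E(f)-\mathcal E(f^*)=E\big(f(x)-f(x')-\Delta\big)^2,\tag{1}$$

$$\tfrac12E|\Delta|1_{\mathcal D(f)}\le\mathcal R(f)-\mathcal R(f^*)\le E|\Delta|1_{\mathcal D(f)}.\tag{2}$$

We sometimes use a margin condition of the kind studied by Clémençon and Robbiano (2011): for $\rho_X$-almost every $x$ and all $t>0$,

$$\rho_X\{x':0<|f^*(x')-f^*(x)|\le t\}\le c_*t.\tag{3}$$

**Proposition 1.** *Let $\chi$ be nondecreasing and $u=\chi\circ f-f^*$. Then $\mathcal R(f)-\mathcal R(f^*)\le2\|u\|_{L^2(\rho_X)}$. Under (3), the left side is also at most $8c_*\|u\|^2_{L^2(\rho_X)}$, and*

$$\mathcal R(f)-\mathcal R(f^*)\le4c_*\big(\mathcal E(f)-\mathcal E(f^*)\big).\tag{4}$$

**Proof.** On $\mathcal D(f)$ we have $|\Delta|\le|u(x)|+|u(x')|$, so (2) gives the first bound. By symmetry, the right side of (2) is at most $2E|\Delta|1\{|\Delta|\le2|u(x)|\}$. Now (3) gives the second bound. For (4), let $\chi$ be the shift that centers $u$. ∎

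Fix $a>0$. The nodes are $\phi(\alpha,x)=\sigma(w\cdot x+b)$, where $\sigma(t)=1/(1+e^{-t})$. The parameters $\alpha_i=(w_i,b_i)$ are independent and uniform on $\Lambda=[-a,a]^{d+1}$. They are independent of the sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m\sim\rho^m$. Write $f_\beta=\sum_{i=1}^n\beta_i\phi(\alpha_i,\cdot)$. ELMRank minimizes $\tilde{\mathcal E}_{\mathbf z}(f_\beta)+\lambda\|\beta\|^2$, where $\lambda>0$, the norm is Euclidean, and

$$\tilde{\mathcal E}_{\mathbf z}(f)=\frac1{m^2}\sum_{i,j=1}^m\big(y_i-y_j-(f(x_i)-f(x_j))\big)^2.$$

Let $H$ be the $m\times n$ matrix $[\phi(\alpha_j,x_i)]$, let $Y=(y_i)$, and put $P=I-\frac1m\mathbf 1\mathbf 1^T$ and $S=\frac2mH^TPH$. Then $\tilde{\mathcal E}_{\mathbf z}(f_\beta)=\frac2m\|P(Y-H\beta)\|^2$, and $\beta^TS\beta$ is twice the sample variance of $f_\beta$.

In their implementation, Chen et al. (2014, Eq. (8)) solve the normal equations with a second ridge term. Both versions of the algorithm are covered by

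$$\beta_{\mathbf z}=g(S)\frac2mH^TPY,\qquad g(t)=\frac{t+\lambda}{(t+\lambda)^2+\varepsilon^2}.\tag{5}$$

Here $\varepsilon^2$ is their second ridge parameter $1/C$, and $\varepsilon=0$ gives the exact minimizer. For $\theta=(n,\lambda,\varepsilon)$ with $\varepsilon\ge0$, we write $f_{\mathbf z,\theta}$ for the output and put $\nu=\lambda+\varepsilon$.

**Definition 1.** The *effective degree* of $\theta$ is $\deg\theta=\min\{n^{1/d},\log(n/\nu)\}$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $S$. Let $v_j$ be the corresponding unit left singular vectors of $PH$, and put $\hat y_j=\sqrt{2/m}\,v_j^TY$.

**Proposition 2.** *For $Y\in[0,1]^m$ we have $\|\beta_{\mathbf z}\|^2\le1/\nu$ and, if $S\neq0$,*

$$\beta_{\mathbf z}^TS\beta_{\mathbf z}\ge\frac{\mu_1\hat y_1^2}{2(1+\mu_1/\nu)^4}\|\beta_{\mathbf z}\|^2.\tag{6}$$

*If (5) is applied to $Y=H\gamma$, the result is $\gamma-\tilde\gamma$, where $\|\tilde\gamma\|\le\|\gamma\|$ and $\tilde\gamma^TS\tilde\gamma\le\nu\|\gamma\|^2$.*

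**Proof.** Put $\zeta=\lambda+\mathrm i\varepsilon$. Then $g(t)=\operatorname{Re}\frac1{t+\zeta}$, a complex-shifted ridge filter (compare Kuo & Cohen, 2026), and $1-tg(t)=\operatorname{Re}\frac\zeta{t+\zeta}\in[0,1]$ for $t\ge0$. Since $(t+\nu)^2/2\le|t+\zeta|^2\le(t+\nu)^2$,

$$tg(t)^2\le\frac1{2\nu},\qquad t(1-tg(t))^2\le\frac\nu2,$$

and $g(t)\le2(1+\mu_1/\nu)^2g(\mu_1)$ for $0\le t\le\mu_1$. The first two claims follow from

$$\|\beta_{\mathbf z}\|^2=\sum_j\mu_jg(\mu_j)^2\hat y_j^2,\qquad\sum_j\hat y_j^2\le\tfrac12,\qquad\beta_{\mathbf z}^TS\beta_{\mathbf z}\ge\mu_1^2g(\mu_1)^2\hat y_1^2.$$

The last claim follows from $\tilde\gamma=(I-Sg(S))\gamma$. ∎

## 3. Generalization analysis

From now on $c$ and $C$ denote positive constants that may change from line to line, while numbered constants are fixed. They may depend on $d$, $a$, $s$ and the distribution, but not on $m$, $\theta$ or any degree. Unconditional probabilities and expectations of risks refer to both the nodes and the sample.

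Let $\mathcal P_k$ be the polynomials of degree at most $k$ in each of $d$ variables, and let $\|\cdot\|_\infty$ be the maximum norm on $\mathcal X$. The class $C^s$ consists of the continuous functions on $\mathcal X$ whose modulus of smoothness of order $\lfloor s\rfloor+1$ is $O(t^s)$. For noninteger $s$ it is the usual Hölder class. By Jackson's theorem, a function in $C^s$ is within $O(k^{-s})$ of $\mathcal P_k$ in the maximum norm (Timan, 1963).

### 3.1. Analytic estimates

Put $r=1/((d+1)(1+a))$ and $\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$. Let $\mathcal A_l$ be the holomorphic functions on $\Sigma^l$ that are real on $\mathbb R^l$ and bounded by one in modulus. Since $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, we have $\phi(\alpha,\cdot)\in\mathcal A_d$ for $\alpha\in\Lambda$, and $\phi(\cdot,x)\in\mathcal A_{d+1}$ for $x\in\mathcal X$. In particular, $f_\beta/(\sqrt n\|\beta\|)\in\mathcal A_d$.

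Let $\Pi_DF\in\mathcal P_D$ be the truncated Chebyshev expansion of $F$. Bernstein's estimate, applied in each variable, gives

$$\|F-\Pi_DF\|_\infty\le Ce^{-c_0D}\qquad(F\in\mathcal A_d).\tag{7}$$

The first lemma is a standard propagation of smallness estimate (see Vessella, 1999). It holds for every strip width $r$.

**Lemma 1.** *Fix a cube $Q\subset\mathbb R^l$, a compact set $\mathcal K\subset\Sigma$ and $\eta>0$. There is $\vartheta>0$ with the following property. If $F\in\mathcal A_l$ and $|F|\le\delta$ on a subset of $Q$ of volume at least $\eta$, then $|F|\le\delta^\vartheta$ on $\mathcal K^l$.*

**Proof.** We may assume $\delta<1$. Let $l=1$. The Poisson kernel of the strip $0<\operatorname{Im}z<r$ is positive and continuous. Hence the given subset has harmonic measure at least $c\eta$ from every point of the segment $I=Q+\mathrm ir/2$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|F|\le\delta^{c\eta}$ on $I$. A second application, in $\Sigma\setminus I$, gives the claim.

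For $l>1$, Fubini's theorem provides a set of values of the last $l-1$ variables, with volume bounded below, whose sections have length bounded below. Apply the case $l=1$ to these sections. Then apply the induction hypothesis for each fixed value of the first variable in $\mathcal K$. ∎

**Lemma 2.** *Fix $Q$ and $\mathcal K$ as above. Let $U_1,\dots,U_N\in\mathbb R^l$ be independent, with a common law that dominates $\frac14\mathrm{Unif}(Q)$. Put $\|F\|_N^2=\frac1N\sum_iF(U_i)^2$. Let $V$ be a nonzero linear space of continuous functions on $Q$, and suppose $N\ge C\dim V$. With probability at least $1-e^{-cN}$, every $F\in\mathcal A_l$ satisfies*

$$\sup_{\mathcal K^l}|F|\le C\Big(\|F\|_N+\inf_{p\in V}\sup_Q|F-p|\Big)^\vartheta.$$

**Proof.** The sets $\{u\in Q:|p(u)|>t\}$, for $p\in V$ and $t\ge0$, form a class of VC dimension $O(\dim V)$. By the VC and McDiarmid inequalities, with the stated probability all their empirical frequencies are within $1/16$ of their probabilities.

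Given $F$, let $p$ attain the infimum, whose value we call $\delta$, and take $t=5\|F\|_N+\delta$. The corresponding set has frequency at most $1/25$. Its probability is therefore below $1/8$, so it fills at most half of $Q$. On the rest of $Q$ we have $|F|\le5\|F\|_N+2\delta$. Apply Lemma 1. ∎

We next show that the random nodes reproduce polynomials with controlled weights. Obtaining monomials by differentiating in the hidden parameters is classical (Mhaskar, 1996), and a related duality argument is used for ELM by Lin et al. (2015). Optimal approximation orders for prescribed or sampled sigmoidal nodes are studied by Fu and Wang (2026) and Li, Mao, and Xu (2026). We need the following form.

**Lemma 3.** *There is $C_1\ge1$ such that, if $k\ge1$ and $n\ge(C_1k)^d$, the following holds with probability at least $1-e^{-cn}$. For every $p\in\mathcal P_k$ there is $\gamma\in\mathbb R^n$ with*

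$$\|f_\gamma-p\|_\infty\le e^{-k}\|p\|_\infty,\qquad\sqrt n\|\gamma\|\le e^{C_1k}\|p\|_\infty.$$

**Proof.** Let $\|p\|_\infty=1$, and let $D$ be a large constant multiple of $k$. For a signed measure $\tau$ on $\mathcal X$ of total variation one, put $F_\tau(\alpha)=\int\phi(\alpha,x)\,d\tau(x)$. Then $F_\tau\in\mathcal A_{d+1}$.

Let $V$ be spanned by the $(D+1)^d$ coefficients of $\Pi_D\phi(\alpha,\cdot)$, viewed as functions of $\alpha\in\Lambda$. By (7), every $F_\tau$ is within $Ce^{-c_0D}$ of $V$. For large $C_1$, Lemma 2 applies to the nodes, and we work on its event.

Suppose that $\|F_\tau\|_n\le e^{-c_0D}$. Then $|F_\tau|\le Ce^{-\vartheta c_0D}$ on the polydisc of radius $r/2$ about the origin. For $\mathbf j\in\{0,\dots,k\}^d$, choose $i\in\{0,1\}$ so that $l=|\mathbf j|+i$ is odd. The Taylor coefficient of $w^{\mathbf j}b^i$ in $F_\tau$ is

$$\frac{\sigma^{(l)}(0)}{\mathbf j!}\int x^{\mathbf j}\,d\tau.$$

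The expansion $\sigma(t)=\frac12+\sum_{j\ge0}\frac{2t}{t^2+(2j+1)^2\pi^2}$ shows that $|\sigma^{(l)}(0)|\ge l!\,\pi^{-l-1}$ for odd $l$. Cauchy's estimate now gives $|\int x^{\mathbf j}d\tau|\le C^ke^{-\vartheta c_0D}$. The absolute values of the coefficients of $p$ sum to at most $C^k$. Thus $|\int p\,d\tau|\le e^{-k}$ when $D/k$ is large enough.

If instead $\|F_\tau\|_n>e^{-c_0D}$, we use $|\int p\,d\tau|\le1$. In both cases,

$$\Big|\int p\,d\tau\Big|\le e^{c_0D}\|F_\tau\|_n+e^{-k}.$$

The right side is the support function, at $\tau$, of the closed convex set

$$\{f_\gamma+u:\sqrt n\|\gamma\|\le e^{c_0D},\ \|u\|_\infty\le e^{-k}\}$$

of continuous functions. By the Hahn–Banach theorem, this set contains $p$. ∎

### 3.2. The distribution

Fix $s>1$ and $q\in[1/2,1)$. The value of $q$ matters only in Theorem 4. We write $x^{(1)}$ for the first coordinate of $x$.

Let $t_1=1$, and let $t_{J+1}$ maximize $\prod_{j\le J}|t-t_j|$ over $t\in[1/2,1]$. These are Leja points (Leja, 1957). Chebyshev's lower bound for monic polynomials gives

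$$\prod_{j\le J}|t_{J+1}-t_j|\ge8^{-J}.\tag{8}$$

Put $\xi_j=(t_j,0,\dots,0)$, $Q_0=[-1,-2/3]^d$, $Q_1=[-1/3,0]^d$, and

$$\rho^*_X=\tfrac14\mathrm{Unif}(Q_0)+\tfrac14\mathrm{Unif}(Q_1)+\tfrac12\sum_{j\ge1}(1-q)q^{j-1}\delta_{\xi_j}.\tag{9}$$

For $x\in Q_i$, let $\bar x\in[0,1]^d$ be its image under translation and dilation by three. Choose a $C^\infty$ function $f_0$ that equals $\frac12+\frac14\bar x^{(1)}$ on $Q_0$, equals $\frac7{12}+\frac1{12}\bar x^{(1)}$ on $Q_1$, and equals $\frac14$ where $x^{(1)}\ge\frac12$. Choose $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. For signs $\omega_{j,l}=\pm1$, let $f^*=f_0$ outside $Q_1$ and

$$f^*(x)=f_0(x)+\sum_{j\ge1}a_j\sum_{l\in\{0,\dots,2^j-1\}^d}\omega_{j,l}\,\psi(2^j\bar x-l)\qquad(x\in Q_1).$$

Here $a_j=a_02^{-js}$, with $a_0>0$ so small that $\sum_{j\ge1}a_j$ and $\sum_{j\ge1}a_j2^j\sup|\partial_1\psi|$ are both at most $1/24$. The $j$th layer has modulus of smoothness at most $C2^{-js}\min\{1,2^jt\}^{\lfloor s\rfloor+1}$. Summing over $j$ shows that $f^*\in C^s$.

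The label $y$ is $f^*(x)$ plus independent noise, uniform on $[-1/4,1/4]$. This defines $\rho^*$ once the signs are chosen in Lemma 4.

On $Q_1$ we have $f^*\in[13/24,17/24]$ and $\partial f^*/\partial\bar x^{(1)}\ge1/24$. Hence the law of $f^*(x)$ consists of an atom at $1/4$ and a bounded density on $[1/2,3/4]$. It follows that $y\in[0,1]$ and that (3) holds.

Given the inputs, the labels are independent with densities at most two. Therefore, for any coefficients $\ell_i$ determined by the nodes and inputs,

$$\mathrm{Prob}\Big\{\Big|\sum_i\ell_iy_i\Big|\le t\ \Big|\ \text{nodes, inputs}\Big\}\le\frac{4t}{\max_i|\ell_i|}.\tag{10}$$

### 3.3. Low effective degree

Misranking does not change when a score is rescaled or monotonically transformed. A lower bound on the approximation error is therefore not enough. We count the orderings of suitable pairs instead, adapting the sign-pattern method for widths (Maiorov & Ratsaby, 1999) and the use of random signs for individual lower bounds (Antos, Györfi, & Kohler, 2000).

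Let $K=2^j$, and let $f^{[j]}$ be $f^*$ with its $j$th layer removed. For each of the $K^d$ indices $l$, define a law $\pi_{j,l}$ on pairs. First draw $x\in Q_1$ uniformly subject to $K\bar x-l\in[1/4,3/4]^d$. Then draw $x'\in Q_0$ uniformly subject to $|f^*(x')-f^{[j]}(x)|\le a_j/2$. This slab fills a fraction $4a_j$ of $Q_0$.

The law $\pi_{j,l}$ does not depend on the signs of layer $j$. Under it, $|\Delta|\ge a_j/2$ and $\operatorname{sgn}\Delta=\omega_{j,l}$. The average $\pi_j=K^{-d}\sum_l\pi_{j,l}$ has density at most $CK^s$ with respect to $\rho_X^*\otimes\rho_X^*$. So (2) gives

$$\mathcal R(f)-\mathcal R(f^*)\ge cK^{-2s}\pi_j(\mathcal D(f)).\tag{11}$$

Regard the nodes as the start of an infinite independent sequence. For large $j$, put $N_j=\lfloor K^d/200\rfloor$, and let $D_j$ be the largest integer with $(D_j+1)^d\le N_j$. Let $W_j$ be spanned by $\mathcal P_{D_j}$ and the first $N_j$ nodes.

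**Lemma 4.** *The signs can be fixed so that, for every large $j$, the following holds with probability at least $1-e^{-K^d/32}$ over the nodes: $\pi_j(\mathcal D(f))\ge1/8$ for all $f\in W_j$.*

**Proof.** Take independent uniform signs. Condition on the nodes and on all layers except the $j$th. Draw independent pairs $(x_l,x_l')\sim\pi_{j,l}$. To each $f$ assign the pattern whose $l$th entry is $+1$ if $f(x_l)>f(x'_l)$ and $-1$ otherwise. Whenever this entry differs from $\omega_{j,l}$, the pair lies in $\mathcal D(f)$.

Since $\dim W_j\le K^d/100$, Sauer's lemma bounds the number of patterns from $W_j$ by $(100e)^{K^d/100}\le e^{K^d/16}$. By Hoeffding's inequality, a fixed pattern differs from $(\omega_{j,l})_l$ in fewer than $K^d/4$ places with probability at most $e^{-K^d/8}$. So some pattern does with probability at most $e^{-K^d/16}$.

Apply Markov's inequality. Outside a set of signs of probability $2e^{-K^d/16}$, the pairs have probability at least $1/2$ of forcing $K^d/4$ differences on every $f\in W_j$. Taking the expectation over the pairs gives $\pi_j(\mathcal D(f))\ge1/8$ for each such $f$.

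Now remove the conditioning. By Fubini's theorem and Markov's inequality, the sign arrays whose failure probability over the nodes exceeds $e^{-K^d/32}$ have measure at most $2e^{-K^d/32}$. This is summable in $j$, and the Borel–Cantelli lemma completes the proof. ∎

We fix such signs. Write $\operatorname{osc}F=\max_{\mathcal X}F-\min_{\mathcal X}F$.

**Lemma 5.** *There is $C_2$ with the following property. Let $k\ge1$ and $K=2^j\ge C_2k$. On the event of Lemma 4, every $F\in\mathcal A_d$ with $\operatorname{osc}F\ge e^{-k}$ satisfies $\pi_j(\mathcal D(F))\ge1/16$.*

**Proof.** Some coordinate $i$ has $\|\partial_iF\|_\infty\ge e^{-k}/(2d)$. Apply Lemma 1 to $\frac r2\partial_iF$ on strips of half the width. For $\tau=e^{-Ck}$ with $C$ large, it shows that $\{|\partial_iF|<\tau\}$ fills at most a fraction $2^{-d}/32$ of $Q_1$. Under $\pi_j$, the point $x$ is uniform on a fraction $2^{-d}$ of $Q_1$. Hence $\pi_j\{|\partial_iF(x)|<\tau\}\le1/32$.

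Since $\|\partial_i^2F\|_\infty\le C$, each segment of $Q_1$ in direction $i$ splits into at most $C/\tau$ pieces on which $\partial_iF$ varies by at most $\tau/2$. Fix $x'$ and $\delta>0$. On a piece that meets $\{|\partial_iF|\ge\tau\}$, the set $\{|F-F(x')|\le\delta\}$ has length at most $4\delta/\tau$. The density bound for $\pi_j$ now gives

$$\pi_j\{|F(x)-F(x')|\le\delta\}\le\tfrac1{32}+CK^s\delta\tau^{-2}.$$

Take $p=\Pi_{D_j}F\in W_j$. By (7), we may take $\delta=Ce^{-cK}\ge2\|F-p\|_\infty$. For large $C_2$, the right side above is at most $1/16$. All remaining pairs are ordered in the same way by $F$ and $p$. Thus $\pi_j(\mathcal D(F))\ge1/8-1/16$. ∎

### 3.4. High effective degree

The next lemma uses only (10) and the bound $\rho_X\ge\frac14\mathrm{Unif}(Q_0)$.

**Lemma 6.** *There is $C_3$ with the following property. Let $L\ge1$ be an integer with $\deg\theta\ge C_3L$ and $m\ge(C_3L)^d$. With probability at least $1-e^{-cn}-e^{-cm}$ over the nodes and inputs,*

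$$\mathrm{Prob}\big\{|f_{\mathbf z,\theta}(x)-f_{\mathbf z,\theta}(x')|\le t\ \big|\ \text{nodes, inputs}\big\}\le\frac{16mt}{|p(x)-p(x')|}$$

*holds for all $t>0$, all $x,x'\in\mathcal X$, and all $p\in\mathcal P_L$ such that*

$$\|p\|_\infty\le e^L,\qquad\max_i|p(x_i)|\le1,\qquad|p(x)-p(x')|\ge6.$$

**Proof.** We work on two events. The first is that of Lemma 3 with $k=L$. The second is that of Lemma 2 for the inputs, with $Q=Q_0$, $\mathcal K=[-1,1]$ and $V=\mathcal P_D$, where $D$ is a large constant multiple of $L$.

Lemma 3 gives $\gamma$ with $\|f_\gamma-p\|_\infty\le1$ and $\sqrt n\|\gamma\|\le R:=e^{(C_1+1)L}$. The entries of $H\gamma$ are at most two in absolute value. By Proposition 2, algorithm (5) maps these artificial labels to $f_\gamma-f_{\tilde\gamma}$.

Subtract from $f_{\tilde\gamma}$ its sample mean and divide by $2R$. The resulting function $F$ lies in $\mathcal A_d$, and

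$$\|F\|_m^2=\frac{\tilde\gamma^TS\tilde\gamma}{8R^2}\le\frac\nu n\le e^{-C_3L}.$$

Lemma 2 and (7) give

$$\operatorname{osc}f_{\tilde\gamma}\le CR\big(e^{-C_3L/2}+e^{-c_0D}\big)^\vartheta\le1,$$

if first $D/L$ and then $C_3$ are chosen large enough. This choice also ensures the size conditions of Lemmas 2 and 3.

Put $\Gamma=|p(x)-p(x')|$. The algorithm is linear in the labels, so $f_{\mathbf z,\theta}(x)-f_{\mathbf z,\theta}(x')=\sum_i\ell_iy_i$, with $\ell_i$ determined by the nodes and inputs. At the artificial labels, this sum has absolute value at least $\Gamma-3\ge\Gamma/2$. Hence $\max_i|\ell_i|\ge\Gamma/(4m)$. Apply (10). ∎

We now supply the polynomial. Let $T_k$ denote the Chebyshev polynomial of degree $k$. For integers $1\le J\le h$, put

$$p(x)=T_{4h}(2x^{(1)}+1)\prod_{j\le J}\frac{x^{(1)}-t_j}2.$$

Then $p\in\mathcal P_{8h}$ and $\|p\|_\infty\le6^{4h}\le e^{8h}$. Moreover, $|p|\le1$ on $Q_0\cup Q_1$, and $p$ vanishes at $\xi_1,\dots,\xi_J$. By (8),

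$$|p(\xi_{J+1})|\ge\tfrac12(2+\sqrt3)^{4h}16^{-h}\ge\tfrac12\,12^h.$$

Suppose that the event of Lemma 6 holds with $L=8h$, and that no training input is a point $\xi_j$ with $j>J$. Then

$$\mathrm{Prob}\big\{|f_{\mathbf z,\theta}(\xi_{J+1})-f_{\mathbf z,\theta}(\xi_1)|\le6^h\ \big|\ \text{nodes, inputs}\big\}\le32m2^{-h}.\tag{12}$$

### 3.5. The main result

**Theorem 1.** *Let $s>1$ and $\rho=\rho^*$. There are $c,C>0$ such that the following holds for all large $m$, every integer $k$ with $C\log m\le k\le m^{1/d}$, and every $\theta=(n,\lambda,\varepsilon)$.*

*(a) If $\deg\theta\le k$, then with probability at least $1-e^{-ck}$,*

$$\mathcal R(f_{\mathbf z,\theta})-\mathcal R(f^*)\ge ck^{-2s}.$$

*(b) If $\deg\theta\ge k$, then with probability at least $1-e^{-ck}$,*

$$\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\ge e^{ck}.$$

**Proof.** (a) Let $K=2^j$ be the least power of two that is at least $\max\{200,4C_2\}k$, and work on the event of Lemma 4. If $n\le k^d$, then $f_{\mathbf z,\theta}\in W_j$, and (11) proves the claim.

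Otherwise $n>k^d$ and $n/\nu\le e^k$. With probability at least $1-2(3/4)^m$, the sample contains points $x\in Q_0$ and $x'\in Q_1$. Keeping only their contribution to $S$ gives

$$\mu_1\ge\frac1m\sum_{i=1}^n\big(\phi(\alpha_i,x)-\phi(\alpha_i,x')\big)^2.$$

The expectation of a summand is positive and continuous on the compact set $Q_0\times Q_1$. By Hoeffding's inequality, $\mu_1\ge cn/m$ with probability at least $1-e^{-cn}$. Also $\mu_1\le\operatorname{tr}S\le n$.

Some coordinate of $v_1$ has absolute value at least $m^{-1/2}$. So (10) gives $|\hat y_1|\ge e^{-k}$ with probability at least $1-4me^{-k}$. On these events $\beta_{\mathbf z}\ne0$, and (6) yields

$$(\operatorname{osc}f_{\mathbf z,\theta})^2\ge\beta_{\mathbf z}^TS\beta_{\mathbf z}\ge\frac{c\,e^{-2k}}{m(1+e^k)^4}\,n\|\beta_{\mathbf z}\|^2\ge e^{-8k}n\|\beta_{\mathbf z}\|^2.$$

Apply Lemma 5, with $4k$ in place of $k$, to $F=f_{\mathbf z,\theta}/(\sqrt n\|\beta_{\mathbf z}\|)$. Then use (11). Since $C\log m\le k\le m$, the failure probabilities sum to at most $e^{-ck}$.

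(b) Take $J=h=\lfloor k/(8C_3)\rfloor$. Lemma 6 applies with $L=8h$. The sample contains a point $\xi_j$ with $j>h$ with probability at most $mq^h$. By (12), outside an event of probability

$$mq^h+32m2^{-h}+e^{-cn}+e^{-cm}\le e^{-ck},$$

the scores at $\xi_{h+1}$ and $\xi_1$ differ by more than $6^h$. The function $f^*$ takes the same value at these points. Hence (1) gives

$$\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\ge\tfrac14(1-q)^2q^h36^h\ge c\,18^h\ge e^{ck}.\qquad∎$$

The constants in Theorem 1 are uniform in $n$, $\lambda$ and $\varepsilon$. Thus neither a very wide hidden layer nor the second ridge term avoids the alternative. In case (b), the mean 1-norm difference $E|y-y'-(f(x)-f(x'))|$, also reported by Chen et al. (2014), is at least $cq^h(6^h-1)$ and is exponentially large as well.

The weight $|y-y'|$ in $\mathcal R$ is immaterial on $\rho^*$. Removing it replaces $\Delta$ by $E(\operatorname{sgn}(y-y')\mid x,x')=4\Delta(1-|\Delta|)$. Since $|\Delta|\le1/2$, the excess risk changes by a factor between two and four.

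## 4. Parameter selection

### 4.1. The attainable rates

**Theorem 2.** *Let $s>0$, and let $\rho$ be any distribution on $\mathcal X\times[0,1]$ with $f^*\in C^s$. Take $\varepsilon=0$ and $m$ large. The constants below depend only on $d$, $a$, $s$ and the $C^s$ norm of $f^*$.*

*(i) If $n\ge(\log m)^d$ and $\lambda=nm^{-1/4}$, then*

$$E\,\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\le C(\log m)^{-2s}.$$

*(ii) Let $k=\lceil(m/\log m)^{1/(2s+d)}\rceil$, $n=\lceil(C_1k)^d\rceil$ and $0<\lambda\le e^{-3C_1k}$. Then*

$$E\,\mathcal R(f_{\mathbf z,\theta})-\mathcal R(f^*)\le C(\log m/m)^{s/(2s+d)}.$$

*Under (3), the right side can be replaced by $Cc_*(\log m/m)^{2s/(2s+d)}$.*

**Proof.** Suppose that $n\ge(C_1k)^d$. By Jackson's theorem and Lemma 3, with probability at least $1-e^{-cn}$ there is $\gamma$, independent of the sample, with

$$\|f_\gamma-f^*\|_\infty\le Ck^{-s},\qquad n\|\gamma\|^2\le Ce^{2C_1k}.\tag{13}$$

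On the exceptional event we take $\gamma=0$.

(i) Take $k=\lfloor\log m/(16C_1)\rfloor$, so that $n\|\gamma\|^2\le Cm^{1/8}$. Condition on the nodes and put

$$Z=\big(y,\ n^{-1/2}\phi(\alpha_1,x),\dots,n^{-1/2}\phi(\alpha_n,x)\big).$$

Let $\Omega$ be the Frobenius distance between the covariance matrix of $Z$ and its empirical version. Since $\|Z\|^2\le2$, we have $E\Omega\le Cm^{-1/2}$. The quantities $\mathcal E(f_\beta)$ and $\tilde{\mathcal E}_{\mathbf z}(f_\beta)$ are twice the true and empirical variances of $(1,-\sqrt n\beta)\cdot Z$. They therefore differ by at most $2(1+n\|\beta\|^2)\Omega$.

Proposition 2 gives $n\|\beta_{\mathbf z}\|^2\le m^{1/4}$. Comparing the objective values of $\beta_{\mathbf z}$ and $\gamma$, we obtain

$$\mathcal E(f_{\mathbf z,\theta})\le\mathcal E(f_\gamma)+\lambda\|\gamma\|^2+Cm^{1/4}\Omega.$$

The expected excess risk is thus at most $C(k^{-2s}+m^{-1/8}+e^{-cn})$, which proves (i).

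(ii) Write $[f]$ for $f$ clipped to $[0,1]$, and put $L_m(f)=\frac1m\sum_i(y_i-f(x_i))^2$. For every linear space $V$ of dimension $N\ge1$,

$$E\sup_{f\in V}\Big\{\|[f]-f^*\|_{L^2(\rho_X)}^2-2\big(L_m([f])-L_m(f^*)\big)\Big\}\le\frac{CN\log m}m.$$

This follows from Theorems 9.4, 9.5 and 11.4 of Györfi, Kohler, Krzyżak, and Walk (2002), as in the proof of their Theorem 11.5. We apply it to the span of the nodes and the constants.

Let $\hat t$ be the sample mean of $y_i-f_{\mathbf z,\theta}(x_i)$. Then

$$L_m([f_{\mathbf z,\theta}+\hat t])\le\tfrac12\tilde{\mathcal E}_{\mathbf z}(f_{\mathbf z,\theta})\le L_m(f_\gamma)+\tfrac\lambda2\|\gamma\|^2.$$

Together with (13), this gives

$$E\|[f_{\mathbf z,\theta}+\hat t]-f^*\|^2_{L^2(\rho_X)}\le C\Big(\frac{n\log m}m+k^{-2s}\Big).$$

Apply Proposition 1 with $\chi(t)=[t+\hat t]$. Clipping is used only in the analysis. ∎

Fix $\kappa\ge0$. A *grid* is a deterministic set $\Theta_m$ of at most $m^\kappa$ triples $\theta$. The values in these triples are unrestricted. Different triples may share their nodes or draw them separately.

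**Theorem 3.** *Let $s>1$ and $\rho=\rho^*$. There is $c_\kappa>0$ such that, for all large $m$ and every grid, with probability at least $1-1/m$,*

$$\min_{\theta\in\Theta_m}\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\ge c_\kappa(\log m)^{-2s}.$$

*Moreover, with the infimum taken over all triples,*

$$\inf_\theta E\,\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\asymp(\log m)^{-2s}.$$

**Proof.** Apply Theorem 1 with $k=\lceil C_\kappa\log m\rceil$, where $C_\kappa$ is so large that $m^\kappa e^{-ck}\le1/m$. In case (a), use (4). A union bound proves the first claim. The case $\kappa=0$ and Theorem 2(i) prove the second. ∎

Table 1 combines Theorems 1–3 with (4).

**Table 1.** Expected excess risks of ELMRank on $\rho^*$.

| Parameters | Least square risk | Misranking risk |
|---|---|---|
| Theorem 2(i) | $\asymp(\log m)^{-2s}$, the best possible order | $\asymp(\log m)^{-2s}$ |
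| Theorem 2(ii) | $\ge\exp\big(c(m/\log m)^{1/(2s+d)}\big)$ | $O\big((\log m/m)^{2s/(2s+d)}\big)$ |

By (13), the ELM space approximates this target uniformly at the rate $n^{-s/d}$. Even so, no refinement of the generalization bound of Chen et al. (2014) can give a polynomial least square rate for it. Any misranking guarantee obtained by inserting a bound on that risk into (4) remains logarithmic, although the algorithm itself can rank at a polynomial rate.

### 4.2. Cross validation

Chen et al. (2014) choose their parameters by 10-fold cross validation, without specifying the validation score. This choice can decide the rate.

Split the sample indices in advance into a fixed number of folds, at least two, whose sizes differ by at most one. For each fold, train on the other folds and evaluate $\tilde{\mathcal E}$ on the omitted one. Let $\mathrm{CV}(\theta)$ be the average of these scores, and let $\hat\theta$ minimize it over $\Theta_m$.

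**Theorem 4.** *Let $s>1$ and $\rho=\rho^*$, constructed with any $q\in[1/2,1)$. Suppose that the grid contains a triple $\theta_0$ with $n/\nu\le m^\kappa$. There is $c_\kappa>0$ such that, with probability at least $q-o(1)$,*

$$\mathcal R(f_{\mathbf z,\hat\theta})-\mathcal R(f^*)\ge c_\kappa(\log m)^{-2s}.$$

**Proof.** By Proposition 2, the scores fitted with $\theta_0$ are bounded by $m^{\kappa/2}$. Hence $\mathrm{CV}(\theta_0)\le9m^\kappa$. Put $k=\lceil C_\kappa\log m\rceil$ and $h=\lfloor k/(8C_3)\rfloor$, with $C_\kappa$ large.

Give the input $\xi_j$ index $j$, and give all other inputs index zero. Let $p_j$ be the probability of index $j$, and let $P_j=p_0+\dots+p_j$. The probability that the largest index in the sample is at least two and occurs exactly once is

$$\sum_{j\ge2}mp_jP_{j-1}^{m-1}=q\sum_{j\ge1}mp_jP_j^{m-1}\ge q\sum_{j\ge1}(P_j^m-P_{j-1}^m)=q(1-2^{-m}).$$

On this event, call the largest index $J+1$. Outside a further event of probability $o(1)$, we have $J\le h$, and every fold contains $\xi_1$. By a union bound, we may also assume the event of Lemma 6, with $L=8h$, for every training set and every $\theta\in\Theta_m$ with $\deg\theta\ge k$.

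Condition on all nodes and inputs, and consider the fold containing $\xi_{J+1}$. Its training set has no index above $J$, so (12) applies. Except with conditional probability $32m^{\kappa+1}2^{-h}=o(1)$, every $\theta\in\Theta_m$ with $\deg\theta\ge k$ therefore satisfies

$$\mathrm{CV}(\theta)\ge cm^{-2}(6^h-1)^2>9m^\kappa.$$

Hence $\deg\hat\theta<k$. Finally, apply Theorem 1(a) with a union bound over the grid. ∎

The misranking loss is bounded, so it does not have this defect. Suppose that one trains on half of the sample and selects by the empirical misranking loss on the other half. Hoeffding's inequality for U-statistics shows that the selected predictor loses only $O(\sqrt{\log m/m})$ in expectation against the best candidate. The rate is then polynomial whenever the grid contains the parameters of Theorem 2(ii) for the training size.

### 4.3. Inputs with a bounded density

Atoms are used to obtain the exact exponent. A logarithmic lower bound does not require them.

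**Theorem 5.** *Let $s>1$. Replace the atomic part of (9) by a measure of mass $1/2$ on $\{x\in\mathcal X:x^{(1)}\ge1/2\}$ with density proportional to $\exp(-1/(1-x^{(1)}))$. Keep $f^*$ and the noise. For all large $m$ and every grid, with probability at least $1-1/m$,*

$$\min_{\theta\in\Theta_m}\mathcal E(f_{\mathbf z,\theta})-\mathcal E(f^*)\ge c_\kappa(\log m)^{-3s}.$$

**Proof.** Condition (3), Lemma 6 and Theorem 1(a) hold with the same proofs. Put $\eta=1/(3\log m)$. With probability at least $1-Cm^{-2}$, every input has $x^{(1)}\le1-\eta$. The slab

$$G=\{x\in\mathcal X:1-\eta/2\le x^{(1)}\le1-\eta/4\}$$

has mass at least $c\eta e^{-4/\eta}\ge m^{-13}$. Take

$$L=\lceil C_\kappa(\log m)^{3/2}\rceil,\qquad p(x)=T_L\Big(\frac{2x^{(1)}+\eta}{2-\eta}\Big).$$

For large $m$ we have $\|p\|_\infty\le e^L$, and $|p|\le1$ on the sample and on $Q_0$. On $G$ we have $p\ge\frac12(1+\sqrt\eta)^L\ge m^{C_\kappa/4}+1$.

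Let $k=\lceil C_3L\rceil$, and suppose that $\deg\theta\ge k$. Apply Lemma 6 with $t=m^7$, followed by Fubini's theorem and Markov's inequality. Except with conditional probability $32m^{8-C_\kappa/4}$, the two scores differ by more than $m^7$ on at least half of the mass of $G\times Q_0$. By (1), the excess risk is then at least $\frac18m^{-13}(m^7-1)^2\ge1$.

If $\deg\theta\le k$, use Theorem 1(a) and (4). For large $C_\kappa$, a union bound over the grid completes the proof. ∎

## 5. Conclusion

For sigmoid nodes drawn uniformly from a fixed cube and $s>1$, the worst-case least square rate of optimally tuned ELMRank on $C^s$ targets is $(\log m)^{-2s}$. A single distribution attains this order for all large sample sizes. On it, the parameters that give a polynomial misranking rate have an exploding least square risk, and least square cross validation tends to reject them.

These results concern fixed dimension and input laws with rare outlying points. They do not cover a node law whose scale grows with $m$, or penalties that make the estimator nonlinear in the labels. Whether the same barrier holds for $\ell^1$ coefficient regularization remains open.
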